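# Extremal Inequalities From Submodularity of Entropy, With Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Liu–Viswanath extremal inequality for every real weight $\mu\ge1$ and every matrix covariance constraint. The input is observed through Gaussian noise whose correlations are chosen so that the candidate Gaussian optimizer would produce a white output. The inequality then follows from rotation invariance, the fact that conditioning reduces entropy, and the Gaussian maximum entropy bound. The proof uses no entropy power inequality, Fisher information, transport map or central limit theorem. The same argument proves the extremal inequality of Liu, Liu, Poor and Shamai for ordered noise covariances. With de Bruijn's identity added, it also gives, under their Karush–Kuhn–Tucker (KKT) conditions, the extremal inequalities for the two-receiver vector Gaussian broadcast channel with a common message and for vector Gaussian secure source coding.

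## I. Introduction

Converse proofs for vector Gaussian networks often end in an optimization over input distributions. The basic example comes from the multiple-input multiple-output (MIMO) broadcast channel, whose private-message capacity region was found by Weingarten, Steinberg and Shamai [1]. It is

$$\max_{\operatorname{cov}(X)\preceq S}\ h(X+Z_1)-\mu h(X+Z_2),\tag{1}$$

where $\mu\ge1$ and $Z_1,Z_2$ are nondegenerate Gaussian vectors in $\mathbb R^p$, independent of $X$. Liu and Viswanath [2] proved that a Gaussian $X$ attains the maximum.

Several proofs are known. The two in [2] start with channel enhancement. One continues with the worst additive noise lemma and the entropy power inequality (EPI), and the other with a Fisher information perturbation. The EPI needs a proof of its own, for instance Rioul's transport argument [3]. Park, Serpedin and Qaraqe [4] proposed alternatives built on data processing and auxiliary covariance matrices. Geng and Nair [5] show that a maximizer exists, rotate two copies of it, and deduce that it can be taken Gaussian. Xu and Chen [6] differentiate a joint entropy along a path in a product space and bound the derivative by matrix Fisher information inequalities.

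Our proof needs only elementary properties of entropy. Fix the candidate covariance $B$, and observe $HX$ in Gaussian noise of covariance $I-HBH^\top$. The normalized output entropy depends only on $H^\top H$. Stacking two observations adds these matrices, so submodularity of entropy becomes an inequality for a function of matrices. The KKT condition for (1) writes one matrix as a sum in two ways, and comparing the two sums proves the theorem.

The ingredients have precedents. Concavity of entropy in the number of exchangeable observations is a case of Han's inequalities [7]. Its closest earlier use that we know is the strong data processing inequality of Kamath and Nair for i.i.d. sums [8]. Choosing auxiliary noise to create independence at the Gaussian optimum goes back to Ozarow [9], and rotation invariance is central in [5]. In a special case our observations are increments of a Brownian bridge, which relates the argument to Lehec's use of the Föllmer process [10]. Our contribution is the matrix function that combines these ideas, and the resulting proof.

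Section II contains the entire proof of the Liu–Viswanath inequality. Section III treats the extremal inequality associated with the vector Costa EPI. Sections IV and V derive the other two extremal inequalities of [6]. Only these two applications use the Appendix, and with it de Bruijn's identity. Section VI concludes.

## II. Liu–Viswanath Extremal Inequality

Logarithms are natural, and $\ell(A)=\frac12\log|2\pi eA|$. All vectors whose entropy is taken have finite second moments. We set $h=-\infty$ when there is no density, so entropies lie in $[-\infty,\infty)$.

**Theorem 1** ([2], in the form of [6, Theorem 1]). *Let $\mu\ge1$, and let $K_1,K_2,B,S,M_1,M_2$ be positive semidefinite $p\times p$ matrices with $B+K_1$ and $B+K_2$ invertible. Suppose that*

$$(B+K_1)^{-1}+M_1=\mu(B+K_2)^{-1}+M_2,\tag{2}$$

$$BM_1=0,\qquad (S-B)M_2=0.\tag{3}$$

*If $\operatorname{cov}(X)\preceq S$ and each $Z_i\sim\mathcal N(0,K_i)$ is independent of $X$, then*

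$$h(X+Z_1)-\ell(B+K_1)\le\mu\,[\,h(X+Z_2)-\ell(B+K_2)\,].\tag{4}$$

*Remark 1.* The arrangement of terms in (4) keeps it meaningful for singular noise. The direct proof in [2] has three inputs: the EPI, the worst additive noise lemma and enhancement. Their roles are taken here by parts (a), (b) and (c) of Lemma 2, respectively.

### A. Observation Construction

Call $T\succeq0$ *admissible* if $B^{1/2}TB^{1/2}\preceq I$. The admissible matrices form a convex set, and if $T$ is admissible, so is every $R$ with $0\preceq R\preceq T$.

Let $H$ be a $k\times p$ matrix. Then $H^\top H$ is admissible exactly when $HBH^\top\preceq I$, since both conditions say $\|HB^{1/2}\|\le1$. In that case define

$$Y_H=HX+N_H,\qquad N_H\sim\mathcal N(0,\,I-HBH^\top)\ \text{ independent of }X.$$

If $H'$ consists of some rows of $H$, the corresponding coordinates of $Y_H$ have the law of $Y_{H'}$.

**Lemma 1.** *The quantity*

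$$\Phi(H^\top H):=h(Y_H)-\tfrac k2\log(2\pi e)$$

*depends on $H$ only through $H^\top H$. Moreover $\Phi(0)=0$. If $Z\sim\mathcal N(0,K)$ is independent of $X$ and $B+K$ is invertible, then $(B+K)^{-1}$ is admissible and*

$$\Phi\big((B+K)^{-1}\big)=h(X+Z)-\ell(B+K).\tag{5}$$

*Proof.* Appending a zero row to $H$ appends an independent $\mathcal N(0,1)$ coordinate to $Y_H$, which leaves the quantity unchanged. So it suffices to compare $H$ and $H'$ of the same size with $H^\top H=H'^\top H'$. Then $H'=OH$ for an orthogonal $O$, and $Y_{H'}$ has the law of $OY_H$. The entropies are therefore equal.

Taking $H=0$ gives $\Phi(0)=0$. For $H=(B+K)^{-1/2}$ we have $I-HBH^\top=HKH^\top\succeq0$. Thus $Y_H$ has the law of $H(X+Z)$, which gives (5). ∎

### B. Entropy Bounds

**Lemma 2.** *Let $P,Q,R\succeq0$ and $\operatorname{cov}(X)\preceq S$.*

*(a) If $R+P+Q$ is admissible, then $\Phi(R+P+Q)+\Phi(R)\le\Phi(R+P)+\Phi(R+Q)$.*

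*(b) If $R+P$ is admissible, then $\Phi(R+P)\le\Phi(R)+\frac12\operatorname{tr}P(S-B)$.*

*(c) If $R$ is admissible and $BP=0$, then $R+P$ is admissible and $\Phi(R+P)\ge\Phi(R)$.*

*Proof.* (a) Form $H$ by stacking $R^{1/2},P^{1/2},Q^{1/2}$, and write $Y_H=(Y_0,Y_1,Y_2)$. By Lemma 1 the claim is the submodularity of entropy,

$$h(Y_0,Y_1,Y_2)+h(Y_0)\le h(Y_0,Y_1)+h(Y_0,Y_2).$$

(b) Part (a) and $\Phi(0)=0$ give $\Phi(R+P)\le\Phi(R)+\Phi(P)$. For $H=P^{1/2}$, the maximum entropy bound and $\log x\le x-1$ give

$$\Phi(P)\le\tfrac12\operatorname{tr}\big(\operatorname{cov}(Y_H)-I\big)=\tfrac12\operatorname{tr}P\big(\operatorname{cov}(X)-B\big)\le\tfrac12\operatorname{tr}P(S-B).$$

(c) Form $H$ by stacking $R^{1/2}$ and $P^{1/2}$. Since $BP^{1/2}=0$, the matrix $I-HBH^\top$ is block diagonal, with blocks $I-R^{1/2}BR^{1/2}\succeq0$ and $I$. So $Y_H=(Y_0,Y_1)$ is defined, and $Y_1=P^{1/2}X+N$ with $N\sim\mathcal N(0,I)$ independent of $(X,Y_0)$. The claim follows from the chain rule and

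$$h(Y_1|Y_0)\ge h(Y_1|Y_0,X)=\tfrac p2\log(2\pi e).\qquad∎$$

### C. Proof of Theorem 1

Put $T_i=(B+K_i)^{-1}$. By (5) we must show $\Phi(T_1)\le\mu\Phi(T_2)$, and we may assume $\Phi(T_1)>-\infty$.

Take positive integers $m\le n$ with $r=n/m\le\mu$. Condition (2) reads

$$T:=T_1+M_1=rT_2+\big[(\mu-r)T_2+M_2\big].$$

By (3) and parts (c) and (b) of Lemma 2, $T$ is admissible and

$$\Phi(T_1)\le\Phi(T)\le\Phi(rT_2)+\tfrac{\mu-r}{2}\operatorname{tr}T_2(S-B).\tag{6}$$

Consider $a_j=\Phi(jT_2/m)$ for $0\le j\le n$. These numbers are finite by (b), because $jT_2/m\preceq T$ and $\Phi(T)$ is finite. They form a concave sequence by (a) with $P=Q=T_2/m$, and $a_0=0$. Hence $a_n/n\le a_m/m$, that is,

$$\Phi(rT_2)\le r\,\Phi(T_2).$$

Insert this in (6) and let $r\to\mu$. ∎

The formulation in [2] follows in the usual way.

**Corollary 1.** *If $K_1,K_2\succ0$, $S\succeq0$ and $\mu\ge1$, a Gaussian $X$ attains the maximum in (1).*

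*Proof.* Let $B$ maximize $\ell(B+K_1)-\mu\ell(B+K_2)$ over the compact set $0\preceq B\preceq S$. If $S\succ0$, these affine matrix constraints hold strictly at $S/2$. The KKT conditions (2)–(3) are therefore necessary, and Theorem 1 applies. For singular $S$, use this case with $S+\varepsilon I$ and take a limit point of the maximizing matrices as $\varepsilon\downarrow0$. ∎

## III. Extremal Form of the Vector Costa Inequality

The same two lemmas handle several noises with ordered covariances.

**Theorem 2** ([11, Theorem 2], [6, Theorem 2]). *Let $K_0,\dots,K_L,B,S,M_1,M_2\succeq0$, with $K_1\preceq\dots\preceq K_L$ and every $B+K_i$ invertible. Let $\mu_1,\dots,\mu_L\ge0$ sum to one. Suppose that (3) holds and*

$$\sum_{i=1}^L\mu_i(B+K_i)^{-1}+M_1=(B+K_0)^{-1}+M_2.$$

*If $\operatorname{cov}(X)\preceq S$ and each $Z_i\sim\mathcal N(0,K_i)$ is independent of $X$, then, with terms of zero weight omitted,*

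$$\sum_{i=1}^L\mu_i\,[\,h(X+Z_i)-\ell(B+K_i)\,]\le h(X+Z_0)-\ell(B+K_0).$$

*Remark 2.* The proof in [11] goes through a matrix version of Costa's EPI. Courtade, Han and Wu [12] showed that this version can fail, but holds under a commutation assumption that is met in the application. Neither the proof in [6] nor the one below uses it.

### A. Concavity Along Ordered Segments

For admissible $R\preceq R+P$ and $0<\theta<1$, we claim that

$$(1-\theta)\Phi(R)+\theta\,\Phi(R+P)\le\Phi(R+\theta P).\tag{7}$$

We may assume that $\Phi(R+P)$ is finite. As before, the sequence $\Phi(R+jP/m)$, $0\le j\le m$, is finite and concave. For rational $r\in[\theta,1]$, this and Lemma 2(b) give

$$(1-r)\Phi(R)+r\,\Phi(R+P)\le\Phi(R+rP)\le\Phi(R+\theta P)+\tfrac{r-\theta}{2}\operatorname{tr}P(S-B).$$

Letting $r\to\theta$ proves (7).

### B. Proof of Theorem 2

Discard the zero weights. Put $T_i=(B+K_i)^{-1}$ and $\bar T=\sum_{i=1}^L\mu_iT_i$. Since $T_1$ dominates every convex combination of $T_2,\dots,T_L$, induction on $L$ using (7) gives the first inequality in

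$$\sum_{i=1}^L\mu_i\Phi(T_i)\le\Phi(\bar T)\le\Phi(\bar T+M_1)=\Phi(T_0+M_2)\le\Phi(T_0).$$

The other two are parts (c) and (b) of Lemma 2. Now apply (5). ∎

## IV. MIMO Gaussian Broadcast Channel With a Common Message

### A. Problem Statement

Two receivers observe $Y_i=X+Z_i$, where $Z_i\sim\mathcal N(0,K_i)$, $K_i\succ0$, and $\operatorname{cov}(X)\preceq S$. Each decodes a common message and its own private message. Geng and Nair [5] determined the capacity region. In [6, Section IV] the converse is reduced to the inequality below. Its hypotheses are the KKT conditions of the Gaussian weighted sum-rate problem, with a factor 2 absorbed into the multipliers.

### B. The Extremal Inequality

**Theorem 3** ([5], [6, Theorem 3]). *Let $0<\mu_1\le\mu_2\le1$ and $\lambda\in[0,1]$. Let $B_1,B_2,M_1,M_2,M_3\succeq0$, put $B=B_1+B_2$, and suppose that*

$$\begin{aligned}(\mu_2-\lambda)(B+K_2)^{-1}+M_1&=(1-\lambda)(B+K_1)^{-1}+M_3,\\ \mu_2(B_2+K_2)^{-1}+M_1&=\mu_1(B_2+K_1)^{-1}+M_2,\end{aligned}\tag{8}$$

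*with $B_1M_1=B_2M_2=(S-B)M_3=0$. If $(U,V,X)$ is independent of the noises and $\operatorname{cov}(X)\preceq S$, then*

$$\begin{aligned}&\mu_1[h(Y_1|U,V)-\ell(B_2+K_1)]-\mu_2[h(Y_2|U,V)-\ell(B_2+K_2)]\\&\quad+(\mu_2-\lambda)[h(Y_2|U)-\ell(B+K_2)]-(1-\lambda)[h(Y_1|U)-\ell(B+K_1)]\le0.\end{aligned}\tag{9}$$

### C. Proof of Theorem 3

Two candidate covariances, $B$ and $B_2$, now have to be compared. We do this through the average gradient of $\Phi$ along a segment. The Appendix proves that it has the following properties.

**Proposition 1.** *Let $\operatorname{cov}(X)\preceq S$. To each $B\succeq0$, $K_1,K_2\succ0$ and auxiliary variable $U$ one can assign a symmetric matrix $G=G(B,K_1,K_2,U)$ and a number $c\ge0$ with the properties below. Here $Z_i\sim\mathcal N(0,K_i)$ is independent of $(X,U)$, and $M\succeq0$.*

1. *For $i=1,2$, $\;h(X+Z_i|U)-\ell(B+K_i)=c+\operatorname{tr}(B+K_i)^{-1}G$.*
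2. *If $BM=0$, then $\operatorname{tr}MG\ge0$. If $(S-B)M=0$, then $\operatorname{tr}MG\le0$.*
3. *Let $G'=G(B',K_1',K_2,(U,V))$, with $0\preceq B'\preceq B$ and $0\prec K_1'\preceq K_1$. If $(B-B')M=0$, then $\operatorname{tr}MG'\le\operatorname{tr}MG$.*
4. *If $B\succ0$ and $K_1\preceq K_2$, then $2G\preceq B(QEQ-Q)B$, where $Q=B^{-1}+K_2^{-1}$ and $E=\operatorname{cov}(X|X+Z_2,U)$ is the minimum mean square error matrix.*

Let $(G,c)$ belong to $(B,K_1,K_2,U)$, and let $(G',c')$ belong to $(B_2,K_1,K_2,(U,V))$. By property 1 and (8), the left side of (9) equals

$$(\mu_1-\mu_2)c'+(\mu_2-1)c+\operatorname{tr}M_1(G'-G)-\operatorname{tr}M_2G'+\operatorname{tr}M_3G.$$

The first two terms are nonpositive because $c,c'\ge0$. The third is nonpositive by property 3, and the last two by property 2. ∎

## V. Vector Gaussian Secure Source Coding

### A. Problem Statement

An encoder observes $X\sim\mathcal N(0,K_X)$. The legitimate decoder has side information $Y=X+N_Y$, and an eavesdropper has $Z=X+N_Z$. The noises are centered Gaussian, independent of $X$, with covariances $K_Y$ and $K_Z$. The decoder must meet a distortion matrix $D$. All four matrices are positive definite.

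Ekrem and Ulukus [13] obtained part of the tradeoff between rate and equivocation. In [6, Section V] the full converse is reduced to the inequality below.

### B. The Extremal Inequality

Given $B_1,B_2\succeq0$, write

$$\Delta_1=(K_X^{-1}+B_1+B_2)^{-1},\qquad\Delta_2=(K_X^{-1}+B_2)^{-1},$$

$$Q=\Delta_1^{-1}+K_Y^{-1},\qquad Q_Y=\Delta_2^{-1}+K_Y^{-1},\qquad Q_Z=\Delta_2^{-1}+K_Z^{-1}.$$

**Theorem 4** ([6, Theorem 4]). *Let $\mu\ge0$ and $M_1,M_2,M_3\succeq0$ satisfy*

$$(\mu+1)Q^{-1}=M_1+M_3,\qquad Q_Y^{-1}+M_2=Q_Z^{-1}+M_1,\tag{10}$$

*with $B_1M_1=B_2M_2=(Q-D^{-1})M_3=0$. If $U\to V\to X\to(Y,Z)$ is a Markov chain, $\operatorname{cov}(X|Y,V)\preceq D$, and $h(X|U)$ is finite, then*

$$(\mu+1)[h(X|Y,V)-\ell(Q^{-1})]\le h(X|Y,U)-h(X|Z,U)-\ell(Q_Y^{-1})+\ell(Q_Z^{-1}).\tag{11}$$

*Remark 3.* Finiteness of $h(X|U)$ only ensures that the right side is defined. We have corrected a normalization in [6], where $\log|2\pi eQ|$ should read $\log|Q/(2\pi e)|$.

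### C. Proof of Theorem 4

*1) Reformulation.* We have $h(X|Y,V)=h(X|V)+\ell(K_Y)-h(Y|V)$ and $\ell(Q^{-1})=\ell(\Delta_1)+\ell(K_Y)-\ell(\Delta_1+K_Y)$. These identities and their analogues for $U$ turn (11) into $(\mu+1)d_1\le d_2$, where

$$\begin{aligned}d_1&=[h(X|V)-\ell(\Delta_1)]-[h(Y|V)-\ell(\Delta_1+K_Y)],\\ d_2&=[h(Z|U)-\ell(\Delta_2+K_Z)]-[h(Y|U)-\ell(\Delta_2+K_Y)].\end{aligned}$$

Since $B_1M_1=B_2M_2=0$, we have $\Delta_1^{-1}M_1=\Delta_2^{-1}M_1$ and $\Delta_2^{-1}M_2=K_X^{-1}M_2$. So we may define

$$\begin{aligned}\tilde M_1&=\Delta_1^{-1}M_1\Delta_1^{-1}=\Delta_2^{-1}M_1\Delta_2^{-1},\\ \tilde M_2&=\Delta_2^{-1}M_2\Delta_2^{-1}=K_X^{-1}M_2K_X^{-1},\\ \tilde M_3&=\Delta_1^{-1}M_3\Delta_1^{-1}.\end{aligned}$$

These satisfy $(\Delta_2-\Delta_1)\tilde M_1=0$ and $(K_X-\Delta_2)\tilde M_2=0$. The Woodbury identity $\Delta^{-1}(\Delta^{-1}+K^{-1})^{-1}\Delta^{-1}=\Delta^{-1}-(\Delta+K)^{-1}$ turns (10) into

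$$\begin{aligned}(\mu+1)[\Delta_1^{-1}-(\Delta_1+K_Y)^{-1}]&=\tilde M_1+\tilde M_3,\\(\Delta_2+K_Z)^{-1}-(\Delta_2+K_Y)^{-1}&=\tilde M_1-\tilde M_2.\end{aligned}\tag{12}$$

*2) Upper bounds.* For $0<\varepsilon<1$, define $K_\varepsilon$ by

$$(\Delta_1+K_\varepsilon)^{-1}=(1-\varepsilon)\Delta_1^{-1}+\varepsilon(\Delta_1+K_Y)^{-1}.$$

Then $0\prec K_\varepsilon\preceq K_Y$, and $K_\varepsilon\to0$ as $\varepsilon\to0$. Take $\varepsilon$ small enough that $K_\varepsilon\preceq K_Z$. Apply Proposition 1 with $S=K_X$ to

$$G=G(\Delta_2,K_Z,K_Y,U),\qquad G'=G(\Delta_1,K_\varepsilon,K_Y,(U,V)).$$

By the Markov chain, conditioning on $(U,V)$ is the same as conditioning on $V$. Properties 2 and 3 give $\operatorname{tr}\tilde M_2G\le0$ and $\operatorname{tr}\tilde M_1G'\le\operatorname{tr}\tilde M_1G$. Property 4 and the distortion constraint give

$$2\operatorname{tr}\tilde M_3G'\le\operatorname{tr}M_3(QDQ-Q)=\operatorname{tr}QD(Q-D^{-1})M_3=0.$$

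Let $d_{1,\varepsilon}$ be $d_1$ with its first bracket replaced by $h(X+Z_\varepsilon|V)-\ell(\Delta_1+K_\varepsilon)$, where $Z_\varepsilon\sim\mathcal N(0,K_\varepsilon)$ is independent of everything else. Property 1, (12) and the three trace bounds yield

$$(\mu+1)d_{1,\varepsilon}=(1-\varepsilon)\operatorname{tr}(\tilde M_1+\tilde M_3)G'\le(1-\varepsilon)\operatorname{tr}(\tilde M_1-\tilde M_2)G=(1-\varepsilon)d_2.$$

Finally, $h(X|V)\le h(X+Z_\varepsilon|V)$ implies $d_1\le\liminf_{\varepsilon\to0}d_{1,\varepsilon}$. ∎

## VI. Conclusion

As a function of $(B+K)^{-1}$, the gap between $h(X+Z)$ and its Gaussian value inherits the submodularity of joint entropy. This reduces Theorems 1 and 2 to elementary entropy inequalities and their KKT equations. When two candidate covariances are coupled, as in Theorems 3 and 4, one gradient formula supplies the additional comparison.

## Appendix: Proof of Proposition 1

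Define $\Phi$ using $h(Y_H|U)$, with $N_H$ independent of $(X,U)$. Lemmas 1 and 2 remain valid with the same proofs. The matrices $(B+K)^{-1}$ with $K\succ0$ form the open convex set

$$\mathcal O=\{T\succ0:\ B^{1/2}TB^{1/2}\prec I\}.$$

We use de Bruijn's identity in the following form [14]. Let $X$ have finite second moments, and let $Z\sim\mathcal N(0,K)$ be independent of $(X,U)$. Then $h(X+Z|U)$ is differentiable in $K\succ0$, and

$$2\nabla_Kh(X+Z|U)=K^{-1}-K^{-1}EK^{-1},\qquad E=\operatorname{cov}(X|X+Z,U).$$

The conditional form follows from the unconditional one by dominated convergence, since $0\preceq E\preceq K$ for every input law. By (5) and the chain rule for derivatives,

$$2\nabla\Phi\big((B+K)^{-1}\big)=(I+BK^{-1})E(I+K^{-1}B)-B-BK^{-1}B.\tag{13}$$

Replacing $P$ by $\varepsilon P$ in Lemma 2(a), dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that

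$$\nabla\Phi(R')\preceq\nabla\Phi(R)\qquad\text{for }R\preceq R'\text{ in }\mathcal O.\tag{14}$$

Put $T_i=(B+K_i)^{-1}$, and define

$$T(\gamma)=(1-\gamma)T_1+\gamma T_2,\qquad K(\gamma)=T(\gamma)^{-1}-B,$$

$$G=\int_0^1\nabla\Phi(T(\gamma))\,d\gamma,\qquad c=\Phi(T_2)-\operatorname{tr}T_2G.$$

This path is due to Xu and Chen: $K(\gamma)$ is the matrix $K_W$ of [6].

*Property 1 and the sign of $c$.* Integration along the segment gives $\Phi(T_2)-\Phi(T_1)=\operatorname{tr}(T_2-T_1)G$, which is property 1. Since $T(\gamma)\succeq\gamma T_2$, (14) gives

$$\int_\varepsilon^1\operatorname{tr}T_2\nabla\Phi(T(\gamma))\,d\gamma\le\Phi(T_2)-\Phi(\varepsilon T_2).$$

From $h(Y_H|U)\ge h(N_H)$ we get $\Phi(\varepsilon T_2)\ge\frac12\log|I-\varepsilon T_2^{1/2}BT_2^{1/2}|$. This lower bound tends to $0$ with $\varepsilon$, so $c\ge0$.

*Property 2.* Parts (c) and (b) of Lemma 2, with $P=\varepsilon M$, give the two stated signs for $\operatorname{tr}M\nabla\Phi$ at every point of $\mathcal O$. Integrate along the segment.

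*Property 3.* Let primes denote the objects belonging to $G'$. The minimum of

$$(1-\gamma)u^\top(B+K_1)u+\gamma v^\top(B+K_2)v\quad\text{subject to}\quad(1-\gamma)u+\gamma v=x$$

is $x^\top T(\gamma)^{-1}x$. Subtracting $x^\top Bx$ gives, under the same constraint,

$$x^\top K(\gamma)x=\min\big\{(1-\gamma)u^\top K_1u+\gamma v^\top K_2v+\gamma(1-\gamma)(u-v)^\top B(u-v)\big\}.$$

Hence $K'(\gamma)\preceq K(\gamma)$, and

$$\operatorname{tr}M\nabla\Phi'(T'(\gamma))\le\operatorname{tr}M\nabla\Phi'\big((B'+K(\gamma))^{-1}\big)\le\operatorname{tr}M\nabla\Phi(T(\gamma)).$$

The first inequality is (14). The second follows from (13) with $K=K(\gamma)$ on both sides, because $M^{1/2}B'=M^{1/2}B$ and further conditioning on $V$ can only decrease $E$. Integrate over $\gamma$.

*Property 4.* Here $T(\gamma)\succeq T_2$, so $G\preceq\nabla\Phi(T_2)$ by (14). For $K=K_2$, the right side of (13) equals $B(QEQ-Q)B$. ∎
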